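# A GEOMETRIC MEAN ITERATION BOUND FOR MINIMUM COST FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the capacities and the costs of a minimum cost flow problem contribute, separately, to the number of interior point iterations. Let the integer capacities and demands be bounded by $U$ and the integer costs by $C$, and put $L_U=\ln(|V|U)$ and $L_C=\ln(|V|C)$. The classical bound is $O(\sqrt{|E|}\,(L_U+L_C))$. We show that a primal-dual Newton method with backtracking on its target needs only $O(\sqrt{|E|L_UL_C}+L_U+L_C)$ iterations, each of $O(|V|^3)$ exact arithmetic operations. We also show that $\Omega(\sqrt{|E|L_UL_C})$ straight steps are needed in the worst case to reduce the duality gap from $|E|UC$ to 1 while keeping the complementarity products within a constant factor of one another. This lower bound holds when $U,C\ge|E|^2$ and $L_UL_C$ is at most a small constant times $|E|$.

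## 1. Introduction

Let $G=(V,E)$ be a connected digraph with at least two nodes and without loops or parallel arcs. Let $A$ be its incidence matrix, with $+1$ at the head of each arc. We consider the minimum cost flow problem and its dual:

$$
\begin{array}{lll}
(P)&\min\ c^tx&\text{subject to } Ax=b,\ \ x+w=u,\ \ x,w\ge0,\\
(D)&\max\ b^ty-u^tq&\text{subject to } A^ty+p-q=c,\ \ p,q\ge0.
\end{array}
$$

All data are integers, $u>0$, and $\sum_vb_v=0$. We put

$$U=\max\{\|u\|_\infty,\|b\|_\infty\},\quad C=\max\{1,\|c\|_\infty\},\quad L_U=\ln(|V|U),\quad L_C=\ln(|V|C).$$

Masuzawa, Mizuno and Mori [13] solved (P) in $O(\sqrt{|E|}\ln(|V|M))$ Newton steps, where $M=\max\{U,C\}$. They compared their method with scaling algorithms, which can pay for the bits of the capacities alone [8] or of the costs alone [9]. Their own bound pays for whichever is longer. This raises a question: what is the correct dependence of the number of Newton steps on the pair $(U,C)$?

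The answer is the geometric mean of the two bit lengths. We keep the Newton step of [13], but choose each target by backtracking instead of fixing all targets in advance. The number of iterations is then

$$O\left(\sqrt{|E|L_UL_C}+L_U+L_C\right).\tag{1}$$

If the costs are polynomially bounded, as in the maximum flow problem, the leading term grows only with the square root of the bit length of the capacities. The same holds with costs and capacities exchanged. Under the restrictions stated in the abstract, we prove that (1) is optimal up to a constant factor for methods that keep the complementarity products balanced.

Later work has reduced the factor $\sqrt{|E|}$. Lee and Sidford [12] replaced it by $\sqrt{|V|}$ times logarithmic factors. Axiotis, Mądry and Vladu [3] replaced it by $|E|^{1/3+o(1)}$ for unit capacities. These bounds remain at least linear in $\ln M$. The bounds of [2, 5, 18] do not depend on $M$, but are superlinear in $|E|$.

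For example, take a network with $|E|=O(|V|)$, polynomially bounded costs and $\ell$-bit capacities and demands, where $\ln|V|\le\ell\le|V|$. The best earlier bound known to us is of order $\sqrt{|V|}\,\ell$, while (1) is $O(\sqrt{|V|\,\ell\ln|V|})$. Our results concern iterations. We claim no improvement on the sequential running times of [4, 19].

The upper bound uses the Cauchy–Schwarz inequality to trade the decrease of a potential against the decrease of the path parameter. We take this device from Nesterov and Nemirovski [16] and Dvurechensky and Nesterov [7], who apply it to one fixed function. Here the primal and the dual barrier can each vary by order $|E|\ln M$, so neither gives a gain. We instead charge each coordinate, in each step, to the smaller of its primal and dual logarithmic decreases. The sum of these charges is controlled by either one of $L_U$ and $L_C$.

Separating the coordinates that move in the primal from those that move in the dual is familiar from [2, 15, 18]. Adaptive steps go back to [10, 14, 17]. The vertex ratio in Section 4 was introduced for the simplex method by Kitahara and Mizuno [11].

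For general linear programs with $n$ inequalities, Deza, Nematollahi and Terlaky [6] proved a lower bound of $\sqrt n$ up to logarithmic factors. We borrow their idea of pushing the path with many identical constraints, and we count straight segments as in [1].

Section 2 describes the algorithm and Section 3 its initial point. Section 4 studies the potential. Section 5 proves (1), together with a version for general linear programs. Section 6 proves the lower bound.

## 2. The algorithm

Write $z=(x,w)$, $s=(p,q)$, $n=2|E|$ and $W=\{(\Delta x,-\Delta x):A\Delta x=0\}$. The feasible vectors $z$ and $s$ form polyhedra

$$\mathcal P=(\hat z+W)\cap R^n_+,\qquad \mathcal D=(\hat s+W^\perp)\cap R^n_+$$

for suitable $\hat z,\hat s$, and the duality gap is $z^ts$. Any linear program in standard form can be written this way. The present section, Section 4 and Theorem 7 apply to an arbitrary subspace $W$.

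Products and quotients of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For $\mu>0$ let

$$\mathcal N(\mu)=\{(z,s)\in\mathcal P\times\mathcal D:\ \|zs-\mu\mathbf 1\|\le0.01\mu\}.$$

Every point of $\mathcal N(\mu)$ is positive and satisfies

$$z^ts\le1.03\,n\,z_is_i\quad\text{for all } i.\tag{2}$$

At such a point, the Newton step toward the target $(1-\theta)\mu\mathbf 1$ is the solution of

$$s\Delta z+z\Delta s=(1-\theta)\mu\mathbf 1-zs,\qquad\Delta z\in W,\quad\Delta s\in W^\perp.\tag{3}$$

It is an affine function of $\theta$. We call $\theta\in[0,0.1]$ *admissible* if $\|\Delta z\Delta s\|\le0.01(1-\theta)\mu$. Given $(z^0,s^0)\in\mathcal N(\mu_0)$ and $\mu_{\rm end}>0$, the algorithm is as follows.

**Step 1:** Set $k=0$.

**Step 2:** Stop if $\mu_k\le\mu_{\rm end}$.

**Step 3:** Let $\theta_k$ be the first of $0.1,\ 0.1/2,\ 0.1/4,\dots$ that is admissible at $(z^k,s^k)$ with $\mu=\mu_k$.

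**Step 4:** Add the corresponding solution of (3) to $(z^k,s^k)$ to obtain $(z^{k+1},s^{k+1})$. Set $\mu_{k+1}=(1-\theta_k)\mu_k$.

**Step 5:** Replace $k$ by $k+1$ and return to Step 2.

For the analysis put

$$v=zs,\qquad\xi=\Delta z/z,\qquad\eta=\Delta s/s,\qquad h_i=\max\{\xi_i,\eta_i\}.$$

We write $\xi(\theta),\eta(\theta),h(\theta)$ when $\theta$ varies. By (3), $v_i(\xi_i+\eta_i)=-\theta\mu-(v_i-\mu)$. Since $\xi_i\eta_i=h_i(\xi_i+\eta_i-h_i)$, we obtain

$$\Delta z_i\Delta s_i=v_i\xi_i\eta_i=-\theta\mu h_i-(v_i-\mu)h_i-v_ih_i^2.\tag{4}$$

Orthogonality gives $\sum_iv_i\xi_i\eta_i=0$. Hence $\sum_iv_i(\xi_i^2+\eta_i^2)=\sum_i((1-\theta)\mu-v_i)^2/v_i$, and

$$\sqrt{\|\xi\|^2+\|\eta\|^2}\le(0.01+\theta\sqrt n)/0.99.\tag{5}$$

**Lemma 1** *Let $(z,s)\in\mathcal N(\mu)$ and $0\le\theta\le0.1$.*

*(a) If $\|h(\theta)\|\le0.05$, then $\theta$ is admissible. In particular, every $\theta\le0.03/\sqrt n$ is admissible.*

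*(b) If $\theta$ is admissible, then $|\xi_i|,|\eta_i|\le1/4$ for all $i$, and $(z+\Delta z,s+\Delta s)\in\mathcal N((1-\theta)\mu)$.*

Proof: (a) By (4),

$$\|\Delta z\Delta s\|\le\mu\,(0.11\|h\|+1.01\|h\|^2)<0.009\mu\le0.01(1-\theta)\mu.$$

The second assertion follows from (5).

(b) We have $|\xi_i+\eta_i|\le1/9$ and $|\xi_i\eta_i|\le1/99$. Both numbers therefore have absolute value at most $1/9+1/\sqrt{99}<1/4$. So the new point is positive, and its vector of products is $(1-\theta)\mu\mathbf 1+\Delta z\Delta s$. □

Thus Step 3 makes $O(\ln 2n)$ trials, $\theta_k\ge0.015/\sqrt n$, and the algorithm terminates.

## 3. An artificial problem having a centered initial point

The algorithm of [13] first equalizes the products of an arbitrary initial point. The cost of that phase could exceed (1). We avoid it by the standard start at half capacity, combined with the Big M construction used in [13].

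Let $r=b-Au/2$. If $r=0$, leave the network unchanged. Otherwise add a node $0$ of demand zero, an arc $(0,v)$ whenever $r_v>0$, and an arc $(v,0)$ whenever $r_v<0$. Give each new arc the integer capacity $2|r_v|$ and the cost $|V|C$.

Call the resulting problem $(\bar P)$ and mark its data by bars. Its capacities are at most $\bar U=3|E|U$, and its costs are at most $\bar C=|V|C$ in absolute value.

**Lemma 2** *If (P) is feasible, every optimal flow of $(\bar P)$ vanishes on the new arcs and hence solves (P). Moreover, with $n=2|\bar E|$ and $\mu_0=25n\bar U\bar C$, the point*

$$x=w=\bar u/2,\qquad y=0,\qquad p=2\mu_0/\bar u+\bar c/2,\qquad q=2\mu_0/\bar u-\bar c/2$$

*belongs to $\mathcal N(\mu_0)$.*

Proof: Suppose an optimal flow $\bar x$ uses a new arc, and let $x'$ be a feasible flow of (P), extended by zeros. Decompose $x'-\bar x$ conformally into simple cycles. One of them passes through node $0$. It decreases the flow on two new arcs and contains at most $|V|-1$ old arcs. Its cost is at most $(|V|-1)C-2|V|C<0$, contradicting optimality.

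The displayed point satisfies the equality constraints by the choice of $r$. Its products are $\mu_0\pm\bar c_e\bar u_e/4$, so their distance from $\mu_0\mathbf 1$ is at most $\sqrt n\,\bar U\bar C/4\le0.01\mu_0$. □

To finish, we use the following result [13, Theorem 3], which needs only the integrality of the data. Suppose all products $z_is_i$ of an interior feasible point are less than $(|V|+|E|)^{-2}$. Then some feasible $z^*$ vanishes wherever $z_i<(|V|+|E|)^{-1}$, and every such $z^*$ is optimal. One is found by a maximum flow computation in $O(|V|^3)$ operations.

For $(\bar P)$ we therefore take $\mu_{\rm end}=\frac12(|\bar V|+|\bar E|)^{-2}$.

## 4. A potential controlled by one side of the problem

Define the *charge* of iteration $k$ by

$$\Phi_k=\sum_{i=1}^n\min\left\{\ln\frac{z_i^k}{z_i^{k+1}},\ \ln\frac{s_i^k}{s_i^{k+1}}\right\}.$$

Call the iteration *long* if $\theta_k=0.1$ and *short* otherwise. We first show that the shorter a step is, the more it is charged.

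**Lemma 3** *A short iteration has $\Phi_k\ge10^{-4}/\theta_k$. A long iteration has $\Phi_k\ge-10^{-3}$.*

Proof: Put $\theta=\theta_k$ and $h=h(\theta)$. Then $\Phi_k=-\sum_i\ln(1+h_i)\ge-\sum_ih_i$. Summing (4) over $i$ gives zero on the left, so

$$\theta\Phi_k\ge-\theta\sum_ih_i\ge0.99\|h\|^2-0.01\|h\|.\tag{6}$$

The right side is always at least $-10^{-4}$. This proves the claim for long iterations.

In a short iteration $2\theta$ was rejected, so $\|h(2\theta)\|>0.05$ by Lemma 1(a). Since $\xi(2\theta)=2\xi(\theta)-\xi(0)$, and likewise for $\eta$,

$$|h_i(2\theta)-2h_i(\theta)|\le\max\{|\xi_i(0)|,|\eta_i(0)|\}.$$

By (5), $\|h(2\theta)-2h(\theta)\|\le1/99$. Hence $\|h\|\ge0.019$, and the right side of (6) exceeds $10^{-4}$. □

Say that a polyhedron in $R^n_+$ has *vertex ratio at most $\kappa$* if all positive coordinates of all its vertices lie in an interval $[\delta,\gamma]$ with $\gamma/\delta\le\kappa$. The next lemma shows that $s_i$ is nearly at an extreme of its range whenever $z_i$ is well outside this interval.

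**Lemma 4** *Suppose the positive coordinates of the vertices of $\mathcal P$ lie in $[\delta,\gamma]$. Let $(z,s)\in\mathcal N(\mu)$ and $(z',s')\in\mathcal N(\mu')$, with arbitrary $\mu,\mu'>0$.*

*(a) If $z_i\le\delta/(4n)$, then $s_i\le2ns_i'$.*

*(b) If $z_i\ge2\gamma$, then $s_i'\le3ns_i$.*

Proof: Every point of $\mathcal P$ is a convex combination of vertices plus a vector $r\in W\cap R^n_+$. Any such $r$ satisfies $s^tr=(s')^tr$.

(a) Decompose $z'$ in this way. By averaging, one of the vectors in the decomposition, say $f$, has $f_i>0$ and

$$\frac{(s')^tf}{f_i}\le\frac{(s')^tz'}{z_i'}\le1.03\,ns_i'.$$

If $f=r$, then $s_i\le s^tf/f_i\le1.03\,ns_i'$.

If $f$ is a vertex, then $f_i\ge\delta$. The identity $(f-z)^t(s-s')=0$ gives $s^tf\le(s')^tf+z^ts$. Using (2),

$$s_i\le\frac{s^tf}{f_i}\le1.03\,ns_i'+\frac{1.03\,nz_is_i}{\delta}\le1.03\,ns_i'+0.26\,s_i,$$

and the claim follows.

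(b) Decompose $z$ instead. Then $r\le z$ and $r_i\ge z_i-\gamma\ge z_i/2$. Hence

$$s_i'z_i/2\le(s')^tr=s^tr\le s^tz\le1.03\,nz_is_i.\qquad□$$

**Lemma 5** *If at least one of $\mathcal P$ and $\mathcal D$ has vertex ratio at most $\kappa$, then for every $K$,*

$$\sum_{k=0}^{K-1}\Phi_k\le n\ln(88n^3\kappa).$$

Proof: All definitions are symmetric in $z$ and $s$, so assume the hypothesis holds for $\mathcal P$, with interval $[\delta,\gamma]$. Fix $i$. Let $k_1$ be the first index in $\{0,\dots,K\}$ with $z_i^{k_1}<2\gamma$. Let $k_2$ be the first index in $\{k_1,\dots,K\}$ with $z_i^{k_2}\le\delta/(4n)$. In each case take $K$ if no such index exists.

In the definition of $\Phi_k$, bound the $i$-th minimum by its primal entry for $k_1\le k<k_2$, and by its dual entry for all other $k$. The total contribution of $i$ is then at most

$$\ln\frac{s_i^0}{s_i^{k_1}}+\ln\frac{z_i^{k_1}}{z_i^{k_2}}+\ln\frac{s_i^{k_2}}{s_i^K}.$$

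By Lemma 1(b), a coordinate keeps at least $3/4$ of its value in one iteration. We bound the three terms as follows.

- The first is zero if $k_1=0$. Otherwise $z_i^{k_1-1}\ge2\gamma$, and Lemma 4(b) gives $s_i^0\le3ns_i^{k_1-1}\le4ns_i^{k_1}$.
- The second is zero if $k_1=k_2$. Otherwise $z_i^{k_1}<2\gamma$ and $z_i^{k_2}\ge\frac34z_i^{k_2-1}>3\delta/(16n)$, so the term is at most $\ln(11n\kappa)$.
- The third is zero if $k_2=K$. Otherwise it is at most $\ln(2n)$ by Lemma 4(a).

Their sum is at most $\ln(88n^3\kappa)$. □

## 5. Computational complexity

**Theorem 6** *Applied to $(\bar P)$ as in Section 3, the algorithm stops after $O(\sqrt{|E|L_UL_C}+L_U+L_C)$ iterations. Each iteration takes $O(|V|^3)$ exact arithmetic operations. One further maximum flow computation solves (P) or shows that it is infeasible.*

We derive this from a bound for general linear programs and a lemma on the vertices of network polyhedra.

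**Theorem 7** *Let $W$ be any subspace, and suppose $\mathcal P$ or $\mathcal D$ has vertex ratio at most $\kappa$. If the algorithm makes $K$ iterations from a point of $\mathcal N(\mu_0)$, and $T=\ln(\mu_0/\mu_K)$, then*

$$K\le100\sqrt{nT\ln(88n^3\kappa)}+20T.$$

Proof: We have $\sum_k\theta_k\le-\sum_k\ln(1-\theta_k)=T$. So there are at most $10T$ long iterations, and their charges sum to at least $-0.01T$.

Let $S$ be the set of short iterations and put $B=n\ln(88n^3\kappa)$. Lemmas 3 and 5 give

$$\sum_{k\in S}\frac1{\theta_k}\le10^4\sum_{k\in S}\Phi_k\le10^4(B+0.01T).$$

By the Cauchy–Schwarz inequality,

$$|S|^2\le\Big(\sum_{k\in S}\theta_k\Big)\Big(\sum_{k\in S}\frac1{\theta_k}\Big)\le10^4\,T(B+0.01T).$$

Thus $|S|\le100\sqrt{TB}+10T$. □

For instance, if all vertices of $\mathcal P$ are 0/1 vectors, slack variables included, then $K=O(\sqrt{nT\ln 2n}+T)$ for every objective function.

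**Lemma 8** *For problem (P), the vertex ratio of $\mathcal P$ is at most $U$, and that of $\mathcal D$ is at most $|V|C$.*

Proof: The vertices of $\mathcal P$ are integral by total unimodularity, and their coordinates are at most $U$.

Let $(p,q)$ be a vertex of $\mathcal D$, with potentials $y$. On every arc $\min\{p_e,q_e\}=0$, since otherwise both slacks could be moved up or down together.

The arcs with $p_e=q_e=0$ connect $V$. If they did not, we could shift $y$ slightly in either direction on one of their components. Each arc between that component and the rest has a positive slack to absorb the shift, and such an arc exists because $G$ is connected.

Every difference of potentials is therefore a signed sum of at most $|V|-1$ costs. So $p$ and $q$ are integral and at most $|V|C$. □

Proof of Theorem 6: For $(\bar P)$ we have $n=O(|E|)$ and $T=O(L_U+L_C)$. By Lemma 8 we may take $\kappa=\min\{\bar U,|\bar V|\bar C\}$, so $\ln(88n^3\kappa)=O(\min\{L_U,L_C\})$. The iteration bound follows from Theorem 7 and

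$$(L_U+L_C)\min\{L_U,L_C\}\le2L_UL_C.$$

As in [13, Lemma 6], system (3) reduces to a weighted Laplacian system of order $O(|V|)$. Solving it for two values of $\theta$ determines it for all $\theta$. Each trial in Step 3 then costs $O(|E|)$ operations, so an iteration costs $O(|V|^3+|E|\ln n)=O(|V|^3)$. The last assertion follows from Section 3. □

## 6. A lower bound

For an interior feasible point, let $v_{\max}$ and $v_{\min}$ be the largest and smallest products $z_is_i$. For $\Gamma\ge1$, let $\mathcal C(\Gamma)$ be the set of such points with $v_{\max}\le\Gamma v_{\min}$.

**Theorem 9** *Let $m\ge2$ and $U,C\ge m^2$ be integers with $10^4\,\Gamma\ln U\ln C\le m$. There is an instance of (P) with $m+2$ nodes and $2m$ arcs, with capacities and demands bounded by $U$ and costs bounded by $C$, that has interior feasible points and the following property. Every polygonal path in $\mathcal C(\Gamma)$ from a point with duality gap at least $2mUC$ to a point with gap at most $1$ has at least*

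$$\frac1{300}\sqrt{\frac{m\ln U\ln C}{\Gamma}}$$

*segments.*

The theorem covers every feasible Newton method whose iterates and targets all lie in the convex cone $\{v\ge0:v_{\max}\le\Gamma v_{\min}\}$. Indeed, suppose a full step toward the target $\tau$ changes the products from $v$ to $v^+$. At the fraction $\lambda$ of this step, the products are

$$(1-\lambda)v+\lambda(1-\lambda)\tau+\lambda^2v^+,$$

which lies in the cone. A damped step is a full step toward a convex combination of $v$ and $\tau$.

We first build an instance with parallel arcs and remove them at the end. Put

$$J=\left\lfloor\frac1{100}\sqrt{\frac{m\ln U\ln C}{\Gamma}}\right\rfloor,\qquad N=m-J,\qquad\alpha=\left\lceil\frac{2J}{\ln C}\right\rceil,\qquad\sigma=\left\lceil\frac{2J}{\ln U}\right\rceil.$$

The hypotheses give $m>10^4$ and $\max\{\ln U,\ln C\}\le J\le m/(10^4\Gamma)$. Hence $N\ge m/2$, $2\le\alpha\le3J/\ln C$ and $2\le\sigma\le3J/\ln U$. It follows that

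$$256\,\Gamma\alpha\sigma\le N,\qquad1+6J\le\frac N{2\Gamma},\qquad2\alpha(1+\ln J)\le6J.\tag{7}$$

The last inequality uses $1+\ln J\le2\ln m\le\ln C$.

Define two integer sequences by

$$a_0=\alpha,\quad a_{j+1}=a_j+\lfloor a_j/\alpha\rfloor,\qquad d_0=\sigma,\quad d_{j+1}=d_j+\lfloor d_j/\sigma\rfloor.$$

Their increments are nondecreasing and satisfy

$$\frac{a_j}{2\alpha}\le a_{j+1}-a_j\le a_j,\qquad\frac{d_j}{2\sigma}\le d_{j+1}-d_j\le d_j.\tag{8}$$

Also $a_J\le\alpha\exp(J/\alpha)\le\alpha\sqrt C\le C$, and similarly $2d_J\le2\sigma\sqrt U\le U$.

The instance sends $d_J$ units from node 1 to node 2 along $m$ parallel arcs. For $j=1,\dots,J$, arc $j$ has cost $-a_j$ and capacity $u_j=d_j-d_{j-1}$. The other $N$ arcs, called *free*, have cost $0$ and capacity $2d_J$. Interior feasible points exist, because the demand is positive and less than the total capacity.

With $\pi=y_1-y_2$, the dual constraints read

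$$p_j-q_j=\pi-a_j\quad(1\le j\le J),\qquad p_e-q_e=\pi\quad(e\text{ free}).$$

Let $F$ be the total flow on the free arcs, so that $d_0\le F\le d_J$. A free arc has $w_e\ge d_J$. Therefore

$$v_{\min}\le x_ep_e=\pi x_e+x_eq_e\le\pi x_e+v_{\max}x_e/d_J.$$

Summing over the free arcs, we obtain at every point of $\mathcal C(\Gamma)$

$$(N/\Gamma-1)\,v_{\max}\le\pi F.\tag{9}$$

The next two lemmas show that, as $\pi$ decreases, the arcs $J,J-1,\dots$ must be filled one after another.

**Lemma 10** *At a point of $\mathcal C(\Gamma)$ with $\pi=a_j$, where $0\le j\le J$, we have $v_{\max}\le a_jd_j/(128\alpha\sigma)$.*

Proof: For $l>j$, (8) gives $q_l\ge a_l-a_j\ge(l-j)a_j/(2\alpha)$. Hence $w_l\le2\alpha v_{\max}/((l-j)a_j)$. Flow conservation gives

$$F\le d_J-\sum_{l>j}(u_l-w_l)=d_j+\sum_{l>j}w_l.$$

By (7), it follows that

$$\pi F\le a_jd_j+2\alpha(1+\ln J)v_{\max}\le a_jd_j+6Jv_{\max}.$$

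Combining this with (9) and (7) yields $v_{\max}\le2\Gamma a_jd_j/N\le a_jd_j/(128\alpha\sigma)$. □

**Lemma 11** *On a line segment contained in $\mathcal C(\Gamma)$, the function $\pi$ takes at most three of the values $a_0,\dots,a_J$.*

Proof: Otherwise it takes four consecutive values $a_{j-1},\dots,a_{j+2}$, with $1\le j\le J-2$. We examine the flow on arc $j$, whose capacity satisfies $u_j\ge d_{j-1}/(2\sigma)$.

At the point where $\pi=a_{j-1}$, we have $q_j\ge a_{j-1}/(2\alpha)$. Lemma 10 gives

$$w_j\le\frac{d_{j-1}}{64\sigma}\le\frac{u_j}{32}.$$

At the point where $\pi=a_{j+1}$, we have $p_j\ge a_j/(2\alpha)$. Since $a_{j+1}\le2a_j$ and $d_{j+1}\le4d_{j-1}$, Lemma 10 gives

$$x_j\le\frac{d_{j-1}}{8\sigma}\le\frac{u_j}4.$$

The second point is a convex combination of the first point and the point where $\pi=a_{j+2}$. The weight of the first is $(a_{j+2}-a_{j+1})/(a_{j+2}-a_{j-1})$, which is at least $1/3$ because the increments are nondecreasing. So at the second point $x_j\ge\frac13\cdot\frac{31}{32}u_j>u_j/4$, a contradiction. □

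Proof of Theorem 9: Consider first the instance with parallel arcs. At the start of the path $v_{\max}\ge UC$, so (9) gives $\pi\ge UC/d_J\ge a_J$. At its end $\pi F\le\sum_{e\text{ free}}x_ep_e\le1$, so $\pi\le a_0$. Thus $\pi$ takes all $J+1$ values $a_j$. By Lemma 11 the path has at least $(J+1)/3$ segments, which is the stated bound.

Now subdivide every arc $e$ by a node of demand zero. Give both halves $e',e''$ the capacity $u_e$, and give them the costs $c_e$ and $0$. The new graph has $m+2$ nodes, $2m$ arcs and no parallel arcs. Its feasible flows agree on $e'$ and $e''$.

The linear map

$$x_e=x_{e'},\qquad w_e=w_{e'},\qquad p_e=p_{e'}+p_{e''},\qquad q_e=q_{e'}+q_{e''}$$

sends its interior feasible points to those of the original instance. Each product of the image is a sum of two products. So the map preserves the duality gap and membership in $\mathcal C(\Gamma)$, and the bound carries over. □

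To compare the two bounds, take $\Gamma=2$ and any instance of this size that has interior feasible points. Run the algorithm from the central point with $\mu_0=UC$ until $\mu_{\rm end}=1/(5m)$. Its path is one of those considered in Theorem 9. By Theorem 7 and Lemma 8, it has $O(\sqrt{m\ln U\ln C})$ segments. In the range of Theorem 9, the worst-case number of segments needed to pass from gap $2mUC$ to gap 1 is therefore $\Theta(\sqrt{|E|L_UL_C})$.

## 7. Conclusions

The capacities and the costs enter the number of Newton steps through the geometric mean of their bit lengths, apart from an additive term. That term is dominated unless one bit length exceeds $|E|$ times the other. In the range of Theorem 9, the bound is optimal among methods that keep the products within a constant factor. Taking $U=C$ shows that, for these methods, the bound of [13] has the best possible form in terms of $M$ alone.

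The lower bound does not constrain methods whose products become arbitrarily unbalanced. On dense networks, (1) improves on [12] only when the ratio of the two bit lengths is large compared with $|E|/|V|$. We do not know whether adaptive weights allow $|E|$ to be replaced by $|V|$ in (1), up to logarithmic factors.
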